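# A short proof of a speedup bound of 7 for partitioning sporadic tasks upon heterogeneous multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract** Baruah, Bonifaci, Bruni and Marchetti-Spaccamela showed that independent constrained-deadline sporadic tasks can be partitioned upon unrelated preemptive processors, in polynomial time, with a speedup bound of $5+2\sqrt2\approx7.83$. A simpler proof of this theorem is given. The algorithm repeats a single step: it computes a vertex of a linear program and discards the variables that are zero. Its analysis rests on one counting lemma. The same proof lowers the bound to 7 and applies to arbitrary relative deadlines.

**Keywords** sporadic tasks · partitioned EDF · unrelated machines · speedup bound · iterative relaxation

## 1 Introduction

On a heterogeneous multiprocessor, the execution time of a piece of software depends upon the processor that runs it. Under partitioned scheduling, each recurrent task must be tied to one processor in such a way that all deadlines are met. Deciding whether this can be done is NP-hard, so efficient algorithms are compared by their *speedup bound*. An algorithm has speedup bound $\sigma$ if, whenever a feasible partitioning exists, it finds one that is feasible on processors $\sigma$ times as fast.

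We are concerned with independent sporadic tasks upon unrelated processors, each processor being scheduled by the preemptive earliest deadline first (EDF) algorithm. Three earlier results frame the problem.

- When deadlines equal periods, the problem amounts to makespan minimization on unrelated machines. The algorithm of Lenstra, Shmoys and Tardos [10] then has speedup bound 2.
- When deadlines may differ from periods, Marchetti-Spaccamela, Rutten, van der Ster and Wiese [11] obtained the bound $8+2\sqrt6\approx12.9$. They also ruled out polynomial-time bounds below 2 unless P = NP.
- For deadlines not exceeding periods, Baruah, Bonifaci, Bruni and Marchetti-Spaccamela [2, Theorem 5] obtained $5+2\sqrt2\approx7.83$. This is the closest earlier work. We know of no better bound and of no simpler proof of it.

The proof in [2] begins with a natural integer program, called Model 1 there, and weakens its demand constraints by factors that depend on deadlines and periods. From a fractional solution of the weakened program it builds another, sparse, program. It bounds the column sums of that program and rounds it by means of a three-case lemma. Finally, it adds up the rounding errors over all deadline classes and optimizes the width of the classes.

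**Our approach.** We round the constraints of Model 1 directly, which the authors of [2] report having been unable to do. We maintain a set of candidate task–processor pairs. A constraint is imposed only if the processor would be heavily overloaded by receiving *all* of its candidate tasks. We show that there are so few such constraints that a vertex of the linear program leaves some pair unused, and we discard that pair. When no such constraint remains, every choice among the surviving pairs is acceptable.

The general method is iterative relaxation, and it is not ours. Our loop has the form of the bounded-degree spanning tree algorithm of Singh and Lau [12], as simplified by Bansal, Khandekar and Nagarajan [1]; see also [9]. Dropping constraints that can no longer be badly violated goes back to Beck and Fiala [4] and Karp et al. [8]. Charging constraints to the quantities $1-x_{ij}$ is the idea behind the rounding lemma of [2], which builds on [5, 8, 11]. The checkpoints at powers of two and the demand estimate (1) below are taken from [2, 11].

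Our contribution is the rule that decides which constraints to impose, together with its counting argument (Lemma 2). Constraints sit at powers of two, but overload is tested at the actual deadlines. The nested constraints of a processor can then be counted together, with one unit to spare for its utilization constraint.

**Our results.** We give a polynomial-time partitioning algorithm with speedup bound 7 for independent sporadic tasks with arbitrary deadlines upon unrelated preemptive processors (Theorem 1). Since $7<5+2\sqrt2$, this implies Theorem 5 of [2]. The proof assumes only the classical uniprocessor EDF test and basic linear programming. Table 1 compares the two arguments.

| | Proof in [2] | This paper |
|---|---|---|
| Constraints rounded | Model 1, weakened and then sparsified | Model 1 |
| Rounding step | fix variables at 0 or 1, or drop a constraint | restrict to the support of a vertex |
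| Analysis | column-sum bound, rounding lemma, accumulation of errors, choice of class width | one counting lemma; the stopping rule is itself a schedulability test |
| Deadlines | constrained | arbitrary |
| Speedup bound | $\approx7.83$ | 7 |

**Table 1** Comparison of the two proofs

**Outline of the paper.** Section 2 fixes the model and states the two standard facts that we use. Section 3 sets up the linear program. Section 4 contains the counting lemma and the algorithm, and Section 5 concludes.

## 2 System model, background, and notation

Tasks are indexed by $N=\{1,\dots,n\}$ and processors by $M=\{1,\dots,m\}$. Task $i$ releases jobs at least $p_i$ time units apart, and each job is due $d_i$ time units after its release. On processor $j$ a job needs up to $c_{ij}$ units of execution, and the *utilization* of the task there is $u_{ij}:=c_{ij}/p_i$. All parameters are positive rationals given in binary, except that $c_{ij}=\infty$ may be used to forbid a pair. No relation between $d_i$ and $p_i$ is assumed.

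A *partitioning* is a map $f:N\to M$. It is *feasible at speed $\sigma$* if every processor, running $\sigma$ times as fast, can always meet the deadlines of its tasks. The word *feasible* alone refers to speed 1.

The *demand bound function* of task $i$ on processor $j$ is

$$
\mathrm{dbf}_{ij}(t):=\begin{cases}0&\text{if }t<d_i,\\[2pt] \bigl(1+\lfloor (t-d_i)/p_i\rfloor\bigr)\,c_{ij}&\text{if }t\ge d_i.\end{cases}
$$

From the definition, $\mathrm{dbf}_{ij}(t)/t\to u_{ij}$ as $t\to\infty$, and

$$
c_{ij}\;\le\;\mathrm{dbf}_{ij}(t)\;\le\;c_{ij}+u_{ij}\,t\qquad\text{for }t\ge d_i. \tag{1}
$$

**Fact 1 (from [3, 6])** *A partitioning $f$ is feasible at speed $\sigma$ if and only if $\sum_{i:f(i)=j}\mathrm{dbf}_{ij}(t)\le\sigma t$ for all $j\in M$ and $t\ge0$. In that case preemptive EDF meets all deadlines at that speed.*

**Fact 2 (see, e.g., [7])** *Consider a bounded polyhedron defined by $\mathbf x\ge\mathbf 0$ and $h$ further rational linear equations or inequalities. In polynomial time one can find a vertex or determine that the polyhedron is empty. Every vertex has at most $h$ nonzero coordinates.*

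## 3 An LP model for task partitioning

### 3.1 A review of the constraints from [2]

Let $E_0:=\{(i,j)\in N\times M: c_{ij}\le\min(d_i,p_i)\}$. Let $D:=\{2^{\lceil\log_2d_i\rceil}:i\in N\}$ be the set of *checkpoints*, so that every relative deadline lies in $(s/2,s]$ for some $s\in D$.

For a set $E\subseteq E_0$ of candidate pairs, write $E_j:=\{i:(i,j)\in E\}$. We use a variable $x_{ij}\ge0$ for each $(i,j)\in E$. The *assignment*, *utilization* and *demand* constraints are, respectively,

$$
\sum_{j:\,(i,j)\in E}x_{ij}=1\qquad\forall i\in N, \tag{2}
$$

$$
\sum_{i\in E_j}u_{ij}x_{ij}\le1\qquad\forall j\in M, \tag{3}
$$

$$
\sum_{i\in E_j:\,d_i\le s}c_{ij}x_{ij}\le s\qquad\forall j\in M,\ \forall s\in D. \tag{4}
$$

Every feasible partitioning $f$ gives a 0/1 solution of (2)–(4) with $E=E_0$. To see this, apply Fact 1 with $\sigma=1$. Letting $t\to\infty$ yields (3), and in particular $c_{i,f(i)}\le p_i$. By the lower bound in (1), taking $t=d_i$ yields $c_{i,f(i)}\le d_i$, and taking $t=s$ yields (4).

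### 3.2 Critical constraints

The utilization constraint of processor $j$ is *critical for $E$* if

$$
\sum_{i\in E_j}u_{ij}>2. \tag{5}
$$

The demand constraint of processor $j$ at checkpoint $s$ is *critical for $E$* if

$$
\sum_{i\in E_j:\,d_i\le t}c_{ij}>5t\qquad\text{for some }t\in\{d_1,\dots,d_n\}\cap(s/2,s]. \tag{6}
$$

These conditions depend on $E$ alone and can be checked in polynomial time. Removing pairs from $E$ never creates a new critical constraint.

Let $\mathrm{LP}(E)$ consist of $\mathbf x\ge\mathbf0$, the assignment constraints (2), and those constraints in (3) and (4) that are critical for $E$. Our goal is to shrink $E$ until nothing is critical, for the following reason.

**Lemma 1** *If no constraint is critical for $E$, then every partitioning that uses only pairs of $E$ is feasible at speed 7.*

*Proof* Fix $j$. The inequality $\sum_{i\in E_j:\,d_i\le t}c_{ij}\le5t$ holds whenever $t$ is a relative deadline. It therefore holds for all $t\ge0$, because its left side starts at zero and increases only at relative deadlines. By (1),

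$$
\sum_{i\in E_j}\mathrm{dbf}_{ij}(t)\;\le\sum_{i\in E_j:\,d_i\le t}c_{ij}\;+\;t\sum_{i\in E_j}u_{ij}\;\le\;5t+2t.
$$

Now apply Fact 1. □

## 4 A polynomial-time algorithm with speedup factor 7

### 4.1 Counting the critical constraints

A solution of $\mathrm{LP}(E)$ satisfies each critical constraint, whereas the all-ones vector violates it by a wide margin. A processor with many critical constraints must therefore have variables that are, in total, far from 1.

**Lemma 2** *Let $E\subseteq E_0$ and let $\mathbf x$ be a solution of $\mathrm{LP}(E)$. If processor $j$ has $q_j\ge1$ critical constraints, then*

$$
q_j<\sum_{i\in E_j}(1-x_{ij}).
$$

*Proof* All sums over tasks are restricted to $E_j$. Put $y_i:=1-x_{ij}$, which is nonnegative by (2).

If only the utilization constraint is critical, then $u_{ij}\le1$, (5) and (3) give

$$
\sum_iy_i\;\ge\;\sum_iu_{ij}y_i\;>\;2-1\;=\;q_j.
$$

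Otherwise, let $s_1<\dots<s_k$ be the checkpoints of the critical demand constraints of processor $j$, so that $q_j\le k+1$. For each $\ell$, pick $t_\ell\in(s_\ell/2,s_\ell]$ as in (6). Using $c_{ij}\le d_i$, and then (6) and (4), we get

$$
\sum_{i:\,d_i\le t_\ell}d_iy_i\;\ge\sum_{i:\,d_i\le t_\ell}c_{ij}\;-\sum_{i:\,d_i\le s_\ell}c_{ij}x_{ij}\;>\;5t_\ell-s_\ell\;>\;3t_\ell .
$$

That is,

$$
\sum_{i:\,d_i\le t_\ell}\frac{d_i}{t_\ell}\,y_i>3\qquad(\ell=1,\dots,k). \tag{7}
$$

Add up the inequalities (7), *taking the last one twice*. The right sides total $3(k+1)$. We claim that on the left each $y_i$ has coefficient at most 3.

If $d_i>t_k$, the coefficient is zero. Otherwise, let $a$ be the first index with $d_i\le t_a$. Checkpoints are distinct powers of two, so for $\ell\ge a$ we have $t_\ell>s_\ell/2\ge2^{\ell-a-1}s_a\ge2^{\ell-a-1}d_i$. The coefficient of $y_i$ is thus

$$
\frac{d_i}{t_a}+\sum_{\ell=a+1}^{k}\frac{d_i}{t_\ell}+\frac{d_i}{t_k}\;\le\;1+\sum_{\ell=a+1}^{k}2^{a+1-\ell}+2^{a+1-k}\;=\;3,
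$$

as claimed. Hence $\sum_iy_i>k+1\ge q_j$. □

### 4.2 The algorithm

1. Set $E:=E_0$. If $\mathrm{LP}(E)$ has no solution, report that no feasible partitioning exists, and stop.
2. While some constraint is critical for $E$, compute a vertex $\mathbf x$ of $\mathrm{LP}(E)$ and replace $E$ by $\{(i,j)\in E:x_{ij}>0\}$.
3. Assign each task $i$ to any processor $j$ with $(i,j)\in E$.

**Theorem 1** *Given independent sporadic tasks with arbitrary relative deadlines and a platform of unrelated preemptive processors, the algorithm runs in polynomial time. It either reports correctly that no feasible partitioning exists, or returns a partitioning under which EDF meets all deadlines at speed 7.*

*Proof* A report in Step 1 is correct by Section 3.1. Suppose, then, that $\mathrm{LP}(E_0)$ has a solution.

An iteration of Step 2 removes only variables of value zero and creates no new critical constraint. The nonzero coordinates of $\mathbf x$ therefore solve the next program. So $\mathrm{LP}(E)$ always has a solution, and by (2) every task always retains a pair in $E$.

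Consider an iteration with $q\ge1$ critical constraints in all. Sum Lemma 2 over the processors that have a critical constraint. Since every $1-x_{ij}$ is nonnegative, we obtain

$$
q\;<\sum_{(i,j)\in E}(1-x_{ij})\;=\;|E|-n,
$$

where the equality is (2). By Fact 2, the vertex $\mathbf x$ has at most $n+q<|E|$ nonzero coordinates, so $E$ loses at least one pair.

Step 2 thus ends after at most $nm$ iterations. Each solves a linear program with at most $nm$ variables, at most $n+m+nm$ constraints besides nonnegativity, and coefficients of polynomial encoding length. The running time is therefore polynomial. When Step 2 ends, no constraint is critical, and Lemma 1 applies to the partitioning chosen in Step 3. □

## 5 Summary and conclusions

We have shown that the plain utilization and demand constraints for partitioning sporadic tasks upon unrelated processors can be rounded without first being weakened or made sparse. It is enough to impose the critical constraints and to pass repeatedly to the support of a vertex. This proves the theorem of [2] with 7 in place of $5+2\sqrt2$ and without the restriction to constrained deadlines. We do not claim that 7 is best possible: a gap remains between it and the lower bound of 2 from [11].
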